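# Least $k$-Variance: What Covariance Forces on a Random Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-variance of a probability measure is the rescaled expected cost of optimally matching two samples of size $k$. We ask how small it can be when the covariance matrix is prescribed. We find the answer up to universal constants, for every sample size, dimension, and covariance. If $\sigma_1\ge\sigma_2\ge\cdots$ are the principal standard deviations, the least possible expected sum of squared matching distances has order $(\sum_{j\le k}\sigma_j)^2+k\sum_{j>k}\sigma_j^2$. Measures built from a star of segments attain this order. The lower bound needs only finite second moments. It follows from a combinatorial theorem: for any rule that matches the two halves of a random bisection of $n$ points, the random walk that steps from a point to its partner has Kemeny constant $O(n)$.

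## 1 Introduction

The covariance matrix is often the first thing computed from a dataset, and its eigenvalues are the usual evidence for or against low-dimensional structure. This evidence is incomplete. A measure on a curve can have the same covariance as a measure that fills space.

The $k$-variance of Solomon, Greenewald, and Nagaraja [1] can tell such measures apart. Their bounds and experiments show that, at a fixed variance, it tends to be small for measures that are clustered or intrinsically low-dimensional. They do not ask how far this effect can go.

In this paper, we fix the covariance and look for the measure that is easiest to match. A thin support lowers the matching cost, but the support still has to reach into every principal direction. We show that, in the leading $k$ directions, the unavoidable cost is obtained by adding *standard deviations* and then squaring. In the remaining directions it is obtained by adding variances.

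The lower bound has to hold for arbitrary measures, so no density, volume growth condition, or ambient Laplacian is available. We instead build a Laplacian from the matching itself and prove a sharp bound on the trace of its inverse.

**Contributions.** We determine the least $k$-variance compatible with a given covariance, up to universal constants (Section 4). To do so, we

- construct measures that attain this order (Section 5);
- prove that every rule for matching a random bisection induces a random walk with linear Kemeny constant (Section 6); and
- deduce the lower bound for all measures, with an explicit constant for large $k$ (Section 7).

## 2 Related work

General lower bounds for empirical transport usually come from quantization [2]. Since $k$ points lie in an affine space of dimension $k-1$, this approach detects the variance outside the leading principal directions. Comparing sample means detects the total variance. Neither gives the term $(\sum_{j\le k}\sigma_j)^2$. Gelbrich's inequality [3] compares sample covariances, but the expectation of the resulting bound is not a function of the population covariance alone. To our knowledge, the minimization problem studied here is new. In the opposite direction, Zou, Chen, Özgür, and Wang [4] show that Gaussians maximize an information-constrained self-transport cost at fixed variance.

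The closest predecessor of our combinatorial theorem is the logarithmic lower bound of Ajtai, Komlós, and Tusnády for planar matchings [5]. Caracciolo, Lucibello, Parisi, and Sicuro [6] and Ambrosio, Stra, and Trevisan [7] relate the quadratic cost to a regularized trace of the inverse Laplacian of the underlying domain. We borrow their idea of testing a matching against the solution of a Poisson equation. Our Laplacian comes from an averaged matching, a relative of the averaged plans used in minibatch transport [8, 9]. Other borrowed tools are credited where they appear.

## 3 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line. All measures have finite second moments.

### 3.1 $k$-variance

Let $X_1,\dots,X_k,Y_1,\dots,Y_k$ be independent with law $\mu$ on $\mathbb R^d$, and let $\mu_k,\mu_k'$ be the two empirical measures. Put
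$$
T_k(\mu):=\frac12\,\mathbb E\min_{\pi}\sum_{i=1}^k|X_i-Y_{\pi(i)}|^2=\frac k2\,\mathbb E\,\mathcal W_2^2(\mu_k,\mu_k'),
$$
where $\pi$ ranges over permutations. The $k$-variance of [1] is $\mathrm{Var}_k(\mu)=\rho(k,d)T_k(\mu)/k$. The factor $\rho(k,d)$ does not depend on $\mu$, so we work with $T_k$.

When $d=1$, $T_k$ is the sum of the variances of the order statistics. If the quantile function $Q$ is absolutely continuous, a bound of Bobkov and Ledoux [10, Theorem 5.1 and Corollary B.6] gives
$$
T_k(\mu)\le\int_0^1u(1-u)Q'(u)^2\,du.\tag{3.1}
$$

### 3.2 Covariance

Write $\sigma_1(\mu)\ge\cdots\ge\sigma_d(\mu)\ge0$ for the square roots of the eigenvalues of $\mathrm{Cov}(\mu)$, and set $\sigma_j=0$ for $j>d$. Gelbrich's inequality [3] and von Neumann's trace inequality give
$$
\sum_j(\sigma_j(\mu)-\sigma_j(\nu))^2\le\mathcal W_2^2(\mu,\nu).\tag{3.2}
$$

### 3.3 Random bisections

Let $n$ be even, and let $\varepsilon$ be uniform among the vectors in $\{-1,1\}^n$ with sum zero. Let $\Pi$ be the orthogonal projection onto constant vectors. Then $\mathbb E\,\varepsilon\varepsilon^\top=\frac n{n-1}(I-\Pi)$.

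We can generate $\varepsilon$ by pairing the indices at random and giving each pair opposite signs in an independent random order. Khintchine's inequality, applied conditionally on the pairing, gives
$$
\|\langle v,\varepsilon\rangle\|_{L^q}\le\sqrt{2q}\,|v-\Pi v|\qquad(q\ge2).
$$
Hölder's inequality now has three consequences. For every vector $v$, subspace $V\subseteq\mathbb R^n$, and event $\mathcal A$,
$$
\mathbb E|\langle v,\varepsilon\rangle|\ge c\,|v-\Pi v|,\tag{3.3}
$$
$$
\mathbb E\big[\mathbf 1_{\mathcal A}|\langle v,\varepsilon\rangle|\big]\le\sqrt{2q}\;\mathbb P(\mathcal A)^{1-1/q}|v|,\tag{3.4}
$$
$$
\mathbb E\big[\mathbf 1_{\mathcal A}|\mathrm{proj}_V\varepsilon|^2\big]\le8\dim(V)\,\mathbb P(\mathcal A)^{1/2}.\tag{3.5}
$$
The event $\mathcal A$ may depend on $\varepsilon$.

## 4 The range of $k$-variance

For $s\in\mathbb R^d$, define
$$
\Psi_k(s):=\Big(\sum_{j\le k}s_j\Big)^2+k\sum_{j>k}s_j^2.
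$$

**Theorem 4.1 (Least $k$-variance).** *There is a universal $c>0$ with the following property. Let $k,d\ge1$, and let $\Sigma$ be a $d\times d$ covariance matrix with eigenvalues $\sigma_1^2\ge\cdots\ge\sigma_d^2$, where $\sigma_j\ge0$. Then*
$$
c\,\Psi_k(\sigma)\le\inf_{\mathrm{Cov}(\mu)=\Sigma}T_k(\mu)\le6\,\Psi_k(\sigma).
$$

We prove the upper bound in Section 5 and the lower bound in Section 7.

**Example 4.2 (Whitened data).** If $\Sigma=I_d$, the infimum has order $d\min(k,d)$. Thus, for $k\le d$, no isotropic measure lets optimal matching improve on arbitrary matching by more than a constant factor.

**Example 4.3 (Power-law spectra).** Let $\sigma_j=j^{-\alpha}$ and $d\ge k\ge2$. Up to constants depending on $\alpha$, the infimum is
$$
1\quad(\alpha>1),\qquad\log^2k\quad(\alpha=1),\qquad k^{2-2\alpha}\quad(\tfrac12<\alpha<1).
$$
The case $\alpha=1$ is the spectral decay of Brownian motion. There, the mean and affine-span bounds of Section 2 give only a constant.

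**Example 4.4 (Largest $k$-variance).** The supremum over the same class is exactly $k\,\mathrm{tr}\,\Sigma$. The identity matching gives the upper bound. For the lower bound, take $\mu=(1-p)\delta_0+p\,\mathcal N(0,\Sigma/p)$. Each sample consists entirely of zeros with probability $(1-p)^k$, so $T_k(\mu)\ge(1-p)^kk\,\mathrm{tr}\,\Sigma$. Now let $p\to0$.

**Remark 4.5 (Independent sums).** The arXiv version of [1] lists superadditivity under independent sums as property (e). We do not use it, and it fails for every $k\ge2$. Since $T_k$ is continuous in $\mathcal W_2$, superadditivity and the central limit theorem would make $\mathcal N(0,\Sigma)$ a maximizer in Example 4.4. But for $\Sigma\ne0$, the identity matching of Gaussian samples is suboptimal with positive probability, so $T_k(\mathcal N(0,\Sigma))<k\,\mathrm{tr}\,\Sigma$.

## 5 Star-shaped measures

Our construction places one segment on each principal axis, with mass proportional to the standard deviation along that axis.

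**Proposition 5.1 (Stars).** *Let $(e_j)$ be a finite or countable orthonormal family, and let $\sigma_j>0$ satisfy $S:=\sum_j\sigma_j<\infty$. There is a centered measure $\mu$ with covariance $\sum_j\sigma_j^2\,e_j\otimes e_j$ and $T_k(\mu)\le6S^2$ for every $k$.*

*Proof.* Put $p_j=\sigma_j/S$ and $h_j^2=3\sigma_jS$. Spread mass $p_j$ uniformly on the segment $[-h_je_j,h_je_j]$. The covariance is as stated because $p_jh_j^2/3=\sigma_j^2$.

On each half-segment, sort the points of both samples from the outside in and pair them by rank until one sample runs out. The two samples then have equally many leftover points in total. Match these arbitrarily, using $|x-y|^2\le2|x|^2+2|y|^2$.

For $v=\pm e_j$, consider the sorted matching of the real numbers $\langle X_i,v\rangle_+$ to the numbers $\langle Y_i,v\rangle_+$. Its cost is the cost of our pairs on that half-segment plus the squared norms of its leftover points. Our total cost is therefore at most twice the sum of these one-dimensional costs.

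The law of $\langle X,v\rangle_+$ is $(1-q)\delta_0+q\,\mathrm{Unif}[0,h_j]$, with $q=p_j/2$. By (3.1), its value of $T_k$ is at most
$$
\int_{1-q}^1(1-u)(h_j/q)^2\,du=h_j^2/2.
$$
Summing over both signs and all $j$ gives $T_k(\mu)\le2\sum_jh_j^2=6S^2$. ∎

*Proof of the upper bound in Theorem 4.1.* The case $\Sigma=0$ is trivial. Otherwise, use a star in the principal directions $j\le k$ with $\sigma_j>0$. Add an independent Gaussian with the required covariance in the other directions. Match the samples using only their star components. The Gaussian components add $k\sum_{j>k}\sigma_j^2$ to the bound on $T_k$. ∎

## 6 The matching walk

For the lower bound, we set geometry aside and keep track only of who is matched to whom.

**Definition 6.1 (Matching rule).** A *matching rule* on $[n]$ is a random involution $M$, jointly distributed with the bisection $\varepsilon$, such that $\varepsilon_{M(a)}=-\varepsilon_a$ for every $a$. Its *matching walk* has transition matrix $P_{ab}:=\mathbb P(M(a)=b)$ and Laplacian $L:=I-P$.

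The matrix $P$ is symmetric and stochastic. For functions $f,g$ from $[n]$ to a Euclidean space,
$$
\sum_{a,b}P_{ab}\langle f_a-f_b,g_a-g_b\rangle=2\sum_a\langle(Lf)_a,g_a\rangle.\tag{6.1}
$$
Since partners have opposite signs, every $v\in\mathbb R^n$ satisfies
$$
2\langle v,\varepsilon\rangle=\sum_a\varepsilon_a(v_a-v_{M(a)}).\tag{6.2}
$$
We view a matrix $F$ as a vector-valued function whose value $F_a$ is its $a$-th row.

**Theorem 6.2 (Linear Kemeny constant).** *For every matching rule, the kernel of $L$ consists of the constants, and the nonzero eigenvalues of $L$ satisfy*
$$
\kappa:=\sum_{j=1}^{n-1}\frac1{\lambda_j}\le Cn.
$$

The quantity $\kappa$ is Kemeny's constant, the expected time for the walk to hit a uniformly chosen target. Its order in the theorem is optimal, since $\lambda_j\le2$.

**Example 6.3 (Planar matchings).** Place $n=m^2$ points on the torus $(\mathbb Z/m\mathbb Z)^2$, with $m$ even. Take any matching rule and average it over translations. If $\Delta$ is the resulting step, the eigenvalue at frequency $\xi$ is
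$$
\mathbb E[1-\cos(2\pi\langle\xi,\Delta\rangle/m)]\le2\pi^2|\xi|^2\,\mathbb E|\Delta|^2/n.
$$
Summing reciprocals, Theorem 6.2 gives $\mathbb E|\Delta|^2\ge c\log n$. This is a lattice form of the lower bound of [5] for quadratic cost.

The proof of Theorem 6.2 tests the matching against the Green function of its own walk. The difficulty is that $M$ sees $\varepsilon$ and may select the steepest edges. We show that a point has essentially only boundedly many directions to select from. This takes three lemmas.

### 6.1 Decay of the heat kernel

Write $H^t:=e^{-tL}$. Nash's argument [11] shows that the walk spreads at least as fast as a planar walk.

**Lemma 6.4 (Heat kernel bound).** *The kernel of $L$ consists of the constants, and $|H^t_a|\le Ct^{-1/2}$ for all $a$ and $0<t\le4n$.*

*Proof.* By (3.3) and (6.2),
$$
|v-\Pi v|\le C\sum_{a,b}P_{ab}|v_a-v_b|.
$$
This identifies the kernel. Apply it to $v_a=u_a^2$, where $u$ is a probability vector. Hölder's inequality gives $|u|^3\le|v|$, and $|\Pi v|=|u|^2/\sqrt n$. By Cauchy–Schwarz, the right side above is at most $C|u|\langle u,Lu\rangle^{1/2}$. Hence
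$$
|u|^2\le C\langle u,Lu\rangle^{1/2}+|u|/\sqrt n.
$$
Take $u=H^t_a$ and $y(t)=|u|^2$, so that $y'=-2\langle u,Lu\rangle\le0$. As long as $y\ge4/n$, the last display gives $y'\le-cy^2$. Therefore $y(t)\le\max(4/n,C/t)$. ∎

### 6.2 Low-dimensional increments

The next lemma says that a nearly harmonic function on a small set has nearly low-dimensional increments at each point. Its proof tests the increments against an optimal transport map, following the idea behind Serre's compensated integrability [12]. The conclusion is a finite, quantitative relative of the structure theorem of De Philippis and Rindler [13].

**Lemma 6.5 (Local subspaces).** *Let $S$ have at most $N$ elements, let $w_{ab}=w_{ba}\ge0$, and let $f:S\to\mathbb R^m$. For every integer $D\ge1$, there are subspaces $V_a\subseteq\mathbb R^m$ of dimension at most $D$ such that*
$$
\sum_{a,b\in S}w_{ab}\,\mathrm{dist}(f_a-f_b,V_a)\le5\sqrt{\log N}\,N^{1/(D+1)}\sum_{a\in S}\Big|\sum_{b\in S}w_{ab}(f_a-f_b)\Big|.
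$$

*Proof.* Optimally transport the standard Gaussian measure on $\mathbb R^m$ to the uniform measure on the distinct values of $f$, using quadratic cost. The cell $K_a$ sent to $f_a$ is a convex polyhedron [14, Chapter 5] of Gaussian measure at least $1/N$. Monotonicity of optimal transport gives
$$
\langle y'-y,f_b-f_a\rangle\ge0\qquad(y\in K_a,\ y'\in K_b).\tag{6.3}
$$

Let $Y_a$ be a standard Gaussian conditioned on $K_a$. Write $y_a\in K_a$ for its mean and $\Gamma_a$ for its covariance. Its relative entropy with respect to the standard Gaussian is at most $\log N$. Among laws with this mean and covariance, the Gaussian has the least such relative entropy. Thus the eigenvalues $\tau_j$ of $\Gamma_a$ satisfy
$$
|y_a|^2+\sum_j(\tau_j-1-\log\tau_j)\le2\log N.
$$
Every summand is nonnegative. It follows that $|y_a|\le\sqrt{2\log N}$ and that at most $D$ eigenvalues are smaller than $e^{-1}N^{-2/(D+1)}$. Let $V_a$ be the span of their eigenvectors.

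Fix $u=f_b-f_a$. The variable $\langle y_b-Y_a,u\rangle$ is log-concave, and it is nonnegative by (6.3). The standard deviation of a nonnegative log-concave variable is at most its mean [15]. Consequently,
$$
\langle y_b-y_a,u\rangle\ge(u^\top\Gamma_au)^{1/2}\ge e^{-1/2}N^{-1/(D+1)}\,\mathrm{dist}(u,V_a).
$$
Multiply by $w_{ab}$ and sum. By symmetry, the left side becomes
$$
2\sum_a\Big\langle y_a,\sum_bw_{ab}(f_a-f_b)\Big\rangle.
$$
The bound on $|y_a|$ finishes the proof, since $2\sqrt{2e}<5$. ∎

### 6.3 Random clusters

To use Lemma 6.5 at time scale $t$, we need sets of size polynomial in $t$ with small boundary. For $1\le t<n$, put
$$
B^t:=\int_t^{2t}H^s\,ds.
$$
This matrix is symmetric and has nonnegative entries, and its rows sum to $t$. Since $LB^t=H^t-H^{2t}$, Lemma 6.4 gives
$$
|B^t_a|\le Ct^{1/2},\qquad|(LB^t)_a|\le Ct^{-1/2}.\tag{6.4}
$$
We cluster the points at which $B^t_a$ is not negligible. The construction combines radial normalization, as in spectral partitioning [16], with the correlated sampling of Kleinberg and Tardos [17].

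**Lemma 6.6 (Random labels).** *For $1\le t<n$, there is a random labeling $\ell:[n]\to[n]\cup\{*\}$ with the following properties, where $\delta_{ab}:=\mathbb P(\ell_a\ne\ell_b)$:*

*(a) Each label other than $*$ is used at most $t^3$ times.*

*(b) For every $a$, $\ |B^t_a|\,\mathbb P(\ell_a=*)\le Ct^{-1/4}$.*

*(c) $\sum_{a,b}P_{ab}|B^t_a|\delta_{ab}^2\le Cnt^{-1/2}$.*

*(d) $\sum_{a,b}P_{ab}\delta_{ab}\le Cnt^{-1/8}$.*

*Proof.* Set $\widetilde B_{ab}=(B^t_{ab}-t^{-2})_+$. Then
$$
|B^t_a-\widetilde B_a|^2\le t^{-2}\sum_bB^t_{ab}=t^{-1}.
$$
Append a coordinate indexed by $*$, and define
$$
F_a=(\widetilde B_a,t^{-1/4}),\qquad U_a=F_a/|F_a|.
$$
We have $|F_a|\ge t^{-1/4}$ and $|B^t_a|\le\sqrt2|F_a|$. By (6.4), we also have $|(LF)_a|\le Ct^{-1/2}$. The identity
$$
\langle F_a-F_b,U_a-U_b\rangle=\tfrac12(|F_a|+|F_b|)|U_a-U_b|^2,
$$
together with (6.1), yields
$$
\sum_{a,b}P_{ab}|F_a||U_a-U_b|^2=2\sum_a\langle(LF)_a,U_a\rangle\le Cnt^{-1/2}.\tag{6.5}
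$$

Draw independent uniform pairs $(z_j,u_j)\in([n]\cup\{*\})\times[0,1]$. Let $\ell_a$ be the first $z_j$ with $u_j<U_a(z_j)^2$. Then $\mathbb P(\ell_a=z)=U_a(z)^2$. The labels of $a$ and $b$ agree whenever the first pair accepted by either is accepted by both. Hence
$$
\delta_{ab}\le\sum_z|U_a(z)^2-U_b(z)^2|\le2|U_a-U_b|.
$$

A label $z\ne*$ can be given to $a$ only if $B^t_{az}>t^{-2}$. Column $z$ sums to $t$, which proves (a). Property (b) follows from $\mathbb P(\ell_a=*)=t^{-1/2}/|F_a|^2$, and (c) follows from (6.5). Finally, (6.5) gives $\sum P_{ab}\delta_{ab}^2\le Cnt^{-1/4}$. Since $\sum P_{ab}=n$, Cauchy–Schwarz gives (d). ∎

### 6.4 Proof of Theorem 6.2

Let $G$ be the pseudoinverse of $L$, so that $\kappa=\mathrm{tr}\,G$. We may assume $\kappa\ge n$. Put $A=\sqrt{n\kappa}\ge n$. It suffices to show $\kappa\le CA$.

Apply (6.1) to the rows of $G$, and apply (6.2) to $v=G\varepsilon$. Since $\mathbb E\langle G\varepsilon,\varepsilon\rangle\ge\kappa$, we obtain
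$$
\sum_{a,b}P_{ab}|G_a-G_b|^2=2\kappa,\qquad2\kappa\le\mathbb E\sum_a|\langle G_a-G_{M(a)},\varepsilon\rangle|.\tag{6.6}
$$

*Step 1: Assigning a scale to each pair.* For each $t\in\{1,2,4,\dots\}$ with $t<n$, draw two labelings from Lemma 6.6. Take all labelings independent of one another and of $(\varepsilon,M)$. List them in order of nondecreasing $t$ and call them *stages*. Add a final stage, whose scale is the least power of two that is at least $n$, and in which all points share one label other than $*$. Properties (a) and (d) hold for this stage too.

Write $t_i$ and $\ell^i$ for the scale and labeling of stage $i$. Stage $i$ *captures* the pair $(a,b)$ if $\ell^i_a=\ell^i_b\ne*$. Let $i(a,b)=i(b,a)$ be the first stage that does so.

Set $f^i=GH^{t_i}$. Because $\Pi\varepsilon=0$,
$$
G\varepsilon=\int_0^1H^s\varepsilon\,ds+\sum_{t<t_i}B^t\varepsilon+f^i\varepsilon.
$$
Here and below, sums over $t$ run over $1,2,4,\dots$. Use this identity with $i=i(a,M(a))$ in the $a$-th term of (6.6). The rows of $\int_0^1H^s\,ds$ have norm at most one, and $M$ is an involution. Therefore
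$$
2\kappa\le Cn+2\mathcal R_1+\mathcal R_2,\tag{6.7}
$$
where
$$
\mathcal R_1=\sum_{t<n}\sum_a\mathbb E\big[\mathbf 1_{\mathcal A_{t,a}}|\langle B^t_a,\varepsilon\rangle|\big],
$$
$$
\mathcal R_2=\sum_i\sum_a\mathbb E\big[\mathbf 1_{\{i(a,M(a))=i\}}|\langle f^i_a-f^i_{M(a)},\varepsilon\rangle|\big],
$$
and $\mathcal A_{t,a}$ is the event that neither stage of scale $t$ captures $(a,M(a))$.

*Step 2: Uncaptured pairs.* Let $\beta_{t,a}=\mathbb P(\mathcal A_{t,a})$. Independence of the two labelings gives
$$
\beta_{t,a}\le\sum_bP_{ab}\big(\delta_{ab}+\mathbb P(\ell_a=*)\big)^2.
$$
By Lemma 6.6(b) and (c), $\sum_a|B^t_a|\beta_{t,a}\le Cnt^{-1/4}$. Apply (3.4) with $q=4$, then Hölder's inequality and (6.4):
$$
\mathcal R_1\le C\sum_{t<n}\Big(\sum_a|B^t_a|\beta_{t,a}\Big)^{3/4}\Big(\sum_a|B^t_a|\Big)^{1/4}\le Cn\sum_{t<n}t^{-1/16}\le Cn.
$$

*Step 3: Subspaces for captured pairs.* Condition on the labelings, and define
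$$
\gamma_{i,a}=\sum_bP_{ab}\mathbf 1_{\{\ell^i_a\ne\ell^i_b\}},\qquad\gamma_i=\frac1n\sum_a\gamma_{i,a}.
$$
When we average over the labelings, Lemma 6.6(d) gives
$$
\mathbb E\sqrt{\gamma_i}\le Ct_i^{-1/16}.\tag{6.8}
$$
The matrix $H^{t_i}$ is a Euclidean contraction, and $Lf^i=H^{t_i}-\Pi$. Thus
$$
|f^i_a-f^i_b|\le|G_a-G_b|,\qquad|(Lf^i)_a|\le Ct_i^{-1/2}.\tag{6.9}
$$

Let $S$ range over the classes of points sharing a label other than $*$ at stage $i$. Subtract from $Lf^i$ the contribution of the edges leaving these classes. By (6.6), (6.9), and Cauchy–Schwarz,
$$
\sum_S\sum_{a\in S}\Big|\sum_{b\in S}P_{ab}(f^i_a-f^i_b)\Big|\le Cnt_i^{-1/2}+\sqrt{2\kappa n\gamma_i}\le CA\big(t_i^{-1/2}+\sqrt{\gamma_i}\big).
$$
Apply Lemma 6.5 to each class, with $w=P$, $N=t_i^3$, and $D=99$. Call the resulting subspaces $V_{i,a}$. They depend on the labelings but not on $(\varepsilon,M)$.

For a pair captured by stage $i$, let $r^i_{ab}$ be the component of $f^i_a-f^i_b$ orthogonal to $V_{i,a}$. Write $\sum^{(i)}$ for a sum over these ordered pairs, and set
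$$
\eta_i=\sum\nolimits^{(i)}P_{ab}|r^i_{ab}|.
$$
Since $t^{3/100}\sqrt{\log t}\le Ct^{1/32}$, Lemma 6.5 and (6.8) give
$$
\mathbb E\,\eta_i\le CA\,t_i^{-1/32}.\tag{6.10}
$$
We now split $\mathcal R_2$ into the contribution of the residuals $r^i_{ab}$ and that of the projections onto $V_{i,a}$.

*Step 4: Residuals.* At most $nt_i^3$ ordered pairs are captured by stage $i$. Also, $\sum^{(i)}P_{ab}|r^i_{ab}|^2\le2\kappa$ by (6.6) and (6.9). Take $q=200$. Given the labelings, (3.4) and Hölder's inequality bound the residual contribution of stage $i$ by
$$
C\sum\nolimits^{(i)}P_{ab}^{1-1/q}|r^i_{ab}|\le C\,\eta_i^{1-2/q}(2\kappa)^{1/q}(nt_i^3)^{1/q}.
$$
By (6.10) and Jensen's inequality, the expectation of this bound is at most
$$
CA\,t_i^{-(1-2/q)/32+3/q}\le CA\,t_i^{-1/100}.
$$
Each scale has at most two stages, so the sum over all stages is at most $CA$.

*Step 5: Projections.* Given the labelings, let $\omega_{i,a}$ be the probability that $i(a,M(a))=i$. By Cauchy–Schwarz, (6.6), (6.9), and (3.5), the projections contribute at most
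$$
\sqrt{2\kappa}\,\Big(8D\sum_a\sum_i\sqrt{\omega_{i,a}}\Big)^{1/2}.\tag{6.11}
$$
Fix $a$, and let $i_1<i_2<\cdots$ be the stages at which its label is not $*$. Only these stages can have $\omega_{i,a}>0$. If $(a,M(a))$ is first captured at $i_{j+1}$, its two labels differ at $i_j$. Hence $\omega_{i_{j+1},a}\le\gamma_{i_j,a}$, and
$$
\sum_a\sum_i\sqrt{\omega_{i,a}}\le n+\sum_i\sum_a\sqrt{\gamma_{i,a}}\le n\Big(1+\sum_i\sqrt{\gamma_i}\Big).
$$
By (6.8), the right side has expectation at most $Cn$. So (6.11) has expectation at most $CA$.

Steps 4 and 5 give $\mathcal R_2\le CA$. Together with Step 2 and (6.7), this proves $\kappa\le CA$. ∎

## 7 General measures

We now apply Theorem 6.2 to the optimal matching of a pooled sample.

*Proof of the lower bound in Theorem 4.1.* Let $n=2k$, and let $Z$ be an $n\times d$ matrix whose rows are independent with law $\mu$. An independent bisection $\varepsilon$ splits the rows into two independent samples of size $k$.

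Given $Z$, the optimal matching, with ties broken in a fixed order, is a matching rule. Let $L$ be its Laplacian and $G$ the pseudoinverse of $L$. By (6.1),
$$
\mathbb E\,\mathrm{tr}(Z^\top LZ)=2T_k(\mu).\tag{7.1}
$$

Let $\widehat\mu$ be the empirical measure of all $n$ rows, and put $\widehat\sigma_j=\sigma_j(\widehat\mu)$. The centered data matrix
$$
(I-\Pi)Z=G^{1/2}\cdot L^{1/2}Z
$$
has singular values $\sqrt n\,\widehat\sigma_j$. Order the nonzero eigenvalues of $L$ increasingly, and set $\kappa_d=\sum_{j\le\min(d,n-1)}1/\lambda_j$. The factor $L^{1/2}Z$ has rank at most $d$. Von Neumann's trace inequality and Cauchy–Schwarz therefore give
$$
n\Big(\sum_j\widehat\sigma_j\Big)^2\le\kappa_d\,\mathrm{tr}(Z^\top LZ).\tag{7.2}
$$
Theorem 6.2 gives $\kappa_d\le Cn$ for every $Z$. By (7.1), $\mathbb E(\sum_j\widehat\sigma_j)^2\le CT_k(\mu)$.

It remains to pass from the sample covariance to the population covariance. No higher moments are needed, because the matching cost controls the error. Convexity of $\mathcal W_2^2$ in each argument and (3.2) give
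$$
\mathbb E|\sigma-\widehat\sigma|^2\le\mathbb E\,\mathcal W_2^2(\mu,\widehat\mu)\le\mathbb E\,\mathcal W_2^2(\mu,\mu_k)\le\mathbb E\,\mathcal W_2^2(\mu_k',\mu_k)=\frac{2T_k(\mu)}k.\tag{7.3}
$$
The function $\Psi_k^{1/2}$ is a seminorm bounded by $\sqrt k\,|\cdot|$. Moreover, $k\widehat\sigma_j\le\sum_{i\le k}\widehat\sigma_i$ for $j>k$, so $\Psi_k(\widehat\sigma)\le(\sum_j\widehat\sigma_j)^2$. Consequently,
$$
\Psi_k(\sigma)\le2\,\mathbb E\Big(\sum_j\widehat\sigma_j\Big)^2+2k\,\mathbb E|\sigma-\widehat\sigma|^2\le CT_k(\mu).\qquad∎
$$

The constant produced by this proof is very small. For large samples, a single application of Lemma 6.5 gives a much better one.

**Proposition 7.1 (Large samples).** *Fix $d$. As $k\to\infty$, uniformly over measures $\mu$ on $\mathbb R^d$,*
$$
T_k(\mu)\ge\big(\tfrac12-o(1)\big)\big(\mathrm{tr}\,\mathrm{Cov}(\mu)^{1/2}\big)^2.
$$

*Proof.* Take any matching rule on $n=2k>d$ points. Let $\psi_1,\dots,\psi_d$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$, and define
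$$
f_a=(\psi_j(a)/\lambda_j)_{j\le d},\qquad g=(\langle\psi_j,\varepsilon\rangle)_{j\le d}.
$$
Then $\mathbb E\,gg^\top=\frac n{n-1}I_d$ and $\mathbb E|g|^4\le Cd^2$. As in (6.6),
$$
\sum_{a,b}P_{ab}|f_a-f_b|^2=2\kappa_d\le\mathbb E\sum_a|\langle f_a-f_{M(a)},g\rangle|.
$$

We have $\sum_a|(Lf)_a|\le\sqrt{nd}$. Lemma 6.5, with $S=[n]$ and $D=2$, thus gives subspaces $V_a$ whose residuals satisfy
$$
\sum_{a,b}P_{ab}|r_{ab}|\le5n^{5/6}\sqrt{d\log n}=o(n).
$$
By Hölder's inequality and $\kappa_d\le Cn$, the residuals contribute at most
$$
\Big(\sum P_{ab}|r_{ab}|\Big)^{1/2}(2\kappa_d)^{1/4}\big(n\,\mathbb E|g|^4\big)^{1/4}=o(n).
$$
By Cauchy–Schwarz, the projections contribute at most $\sqrt{2\kappa_d}\sqrt{2n^2/(n-1)}$. It follows that $\kappa_d\le(1+o(1))n$, uniformly over matching rules.

Now (7.1)–(7.3) and the triangle inequality in $L^2$ give
$$
\sum_j\sigma_j\le\sqrt{(2+o(1))T_k(\mu)}+\sqrt{2d\,T_k(\mu)/k}.\qquad∎
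$$

Since Theorem 4.1 is dimension-free, it also identifies the covariances that allow the parametric rate in infinite dimension.

**Corollary 7.2 (Parametric rates).** *Let $\Sigma$ be a positive trace-class operator on a separable Hilbert space. There is a measure with covariance $\Sigma$ and $\mathbb E\,\mathcal W_2^2(\mu_k,\mu_k')=O(1/k)$ if and only if $\mathrm{tr}\,\Sigma^{1/2}<\infty$.*

*Proof.* Sufficiency follows from Proposition 5.1. For necessity, project onto the first $k$ principal directions. This does not increase the matching cost, so Theorem 4.1 gives $c(\sum_{j\le k}\sigma_j)^2\le T_k(\mu)$. The right side is bounded in $k$. ∎

## 8 Conclusion and Future Work

At a fixed covariance, the supremum of $T_k$ is $k\,\mathrm{tr}\,\Sigma$, and its infimum has order $\Psi_k(\sigma)$. No arrangement of clusters, curves, or fractal sets improves on the construction of Section 5 by more than a universal factor. We have not identified the exact infimum, and several questions remain:

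- What is the limit of $\inf_{\mathrm{Cov}(\mu)=\Sigma}T_k(\mu)$ as $k\to\infty$, if it exists? Our bounds place all limit points between $\frac12$ and $6$ times $(\mathrm{tr}\,\Sigma^{1/2})^2$.
- Must the measures that approach this limit concentrate near one-dimensional networks?
- Does Theorem 6.2 have a converse? Given a symmetric walk with Kemeny constant $O(n)$, is there a matching rule whose Laplacian is dominated by a constant multiple of the walk's Laplacian?
- How does the answer change when moments of higher order are also prescribed?
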